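# MEAN-FIELD INFERENCE CHOOSES THE FACTORS: EXACT DIMENSION AND GENE-PROGRAM RECOVERY IN COUNT FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factor models for single-cell counts are read one factor at a time, yet their likelihood is unchanged when the factors are mixed. We determine which factors mean-field variational Bayes returns. We study the negative binomial model RIPPLE, fitted with too many factors and with unknown covariate effects and dispersions, as the numbers of cells and genes grow in proportion. With probability tending to one, every surplus factor is exactly zero. The remaining factors asymptotically minimize an explicit criterion for jointly diagonalizing the Fisher information matrices of all cells and all genes. Neither fact depends on the half-Cauchy prior. The criterion yields a recovery bound for individual gene programs that needs no gap between singular values. The fit separates rare cell types that the singular value decomposition merges. It also consistently recovers sparse, overlapping, sign-symmetric programs, although its prior on the loadings is Gaussian. For programs with small effects, we find a sharp kurtosis threshold between recovery and failure.

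## 1 INTRODUCTION

A biologist who fits a factor model to a count matrix wants to report a list of gene programs. The likelihood alone cannot supply that list, since it sees only the product of scores and loadings. The inference procedure decides how many factors remain and how the product is split among them.

RIPPLE (Anonymous, 2027) brings this issue into focus. It is a negative binomial (NB) factor model with a fitted scale for each factor, trained by mean-field variational Bayes (VB). On a lung atlas its factors agree across seeds at cosine 0.999. They agree with the singular value decomposition (SVD) of the same fitted signal at only 0.48, and they keep apart rare cell types that the SVD merges. The RIPPLE paper proves that no true factor is lost and leaves two questions open. (i) *Is the selected dimension exact?* Its Remark 10 explains that the cost of a surplus factor and its gain from noise have the same order. (ii) *Which basis does the fit choose, and when is it the basis of the true programs?* The paper attributes the choice to the prior, and its Section 5 asks for conditions under which the choice is right.

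Earlier theory covers neighboring problems. *Gaussian VB* is well understood when the noise variance is constant. Nakajima et al. (2012) prove exact rank recovery from a closed-form solution, and diagonal posteriors select the principal axes (Lucas et al., 2019; Stühmer et al., 2019). *Likelihood methods for counts* select the rank by a designed penalty (Chen & Li, 2022). *Rotation methods* identify individual factors in a separate step (Rohe & Zeng, 2023; Cui et al., 2026; Huang & Gu, 2026). *Work on autoencoders* shows that diagonal posteriors favor decoder Jacobians with orthogonal columns (Rolínek et al., 2019; Allen, 2024). Closest to us, Reizinger et al. (2022) derive the resulting penalty for a Gaussian decoder of given dimension as its noise vanishes.

We answer both questions for the global maximizer of RIPPLE's objective, at a fixed noise level and with all parameters estimated. The dimension is exact (Theorem 1). The basis minimizes an explicit criterion (Theorem 2), in which the prior contributes a preference for the SVD and the mean-field approximation contributes the rest. One term of this criterion is the penalty of Reizinger et al., written in the Fisher metric. Because the information in a count depends on its mean, that metric changes from cell to cell even though the decoder is linear. This variation identifies the programs (Theorems 3–5).

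The proof of exactness plays two facts against each other. No variational law can gain much from surplus factors, because a Bayes factor has mean one under the truth. Yet a factorized law on such factors can be improved substantially by correlating its scores with its loadings. The factorized law must therefore lose to the model without them. The first fact is a standard change of measure (Zhang, 2006), and Wang & Stephens (2021) observed that VB is conservative relative to the marginal likelihood. The improvement is a form of the Onsager term (Thouless et al., 1977). When prior scales are fixed, omitting that term makes mean-field inference find spurious structure (Ghorbani et al., 2018). With fitted scales, we show that the omission supplies the margin needed for exact selection.

### 1.1 Notation

Let $N=n+p$. A superscript zero marks the truth and a hat marks the fit. The norm $\|\cdot\|$ is Euclidean or Frobenius. For a square matrix $M$, $M^{\rm off}$ is $M$ with its diagonal set to zero. For positive definite $M$, put
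$$\operatorname{off}(M)=\sum_k\log M_{kk}-\log\det M .$$
This is nonnegative, and it vanishes exactly when $M$ is diagonal.

## 2 THE MODEL AND ITS IMPLICIT CRITERION

The counts for $n$ cells and $p$ genes are independent, with
$$Y_{ij}\sim\mathrm{NB}(e^{\eta_{ij}},e^{\xi_j}),\qquad \eta=X\beta+\gamma V^\top+W\alpha+O\mathbf 1_p^\top. \tag{1}$$
Here $\mathrm{NB}(\mu,\theta)$ has mean $\mu$ and variance $\mu+\mu^2/\theta$. The designs $X,V$ and the offset $O$ are known. The fit has $L$ factors, $W\in\mathbb R^{n\times L}$ and $\alpha\in\mathbb R^{L\times p}$, while the truth has $K\le L$.

**Variational inference.** The priors are $W_{i\ell}\sim\mathcal N(0,1)$, $\alpha_{\ell j}\sim\mathcal N(0,\lambda_\ell^2)$, $\beta_{hj}\sim\mathcal N(0,\sigma_\beta^2)$ and $\xi_j\sim\mathcal N(\mu_\xi,\sigma_\xi^2)$. Under the variational law $q$ these scalars are independent Gaussians, while $\lambda$ and $\gamma$ are point estimates. The estimator maximizes
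$$\mathcal L=E_q\log p(Y\mid\eta,\xi)-\mathrm{KL}(q\,\|\,\text{prior})-\sum_\ell h(\lambda_\ell)-\mathcal R(E_qW). \tag{2}$$
The graph penalty is $\mathcal R(W)=\lambda_g\|(I-\mathsf P)W\|^2$, where $\mathsf P$ is row-stochastic and may depend on the data. The half-Cauchy prior gives $h(\lambda)=\log(1+\lambda^2)$. We allow any continuous $h\ge0$ with $h(0)=0$, including $h\equiv0$.

**Selection.** A factor is *collapsed* if $\lambda_\ell=0$ and $\alpha_{\ell\cdot}=0$ under $q$. RIPPLE selects factor $\ell$ when $\mathrm{SNR}_\ell>1$, where $\mathrm{SNR}_\ell$ is the variance across cells of its score means divided by their average variational variance.

**The criterion.** Write $\vartheta=(\beta,\gamma,W,\alpha)$ for a parameter with $K$ factors. Let $\mathcal O=\{\vartheta:\eta(\vartheta)=\eta^0\}$ be the set of exact representations of the truth. With $\mu_{ij}=e^{\eta^0_{ij}}$ and $\theta_j=e^{\xi^0_j}$, define
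$$w_{ij}=\frac{\mu_{ij}\theta_j}{\mu_{ij}+\theta_j},\qquad F_i=\frac1p\sum_jw_{ij}\alpha_{\cdot j}\alpha_{\cdot j}^\top,\qquad G_j=\frac1n\sum_iw_{ij}W_{i\cdot}W_{i\cdot}^\top. \tag{3}$$
These are the normalized Fisher information matrices for the scores of cell $i$ and the loadings of gene $j$. Our criterion $J$ is given by
$$2J(\vartheta)=\sum_{\ell\le K}\Big[\sum_i\log (F_i)_{\ell\ell}+\sum_j\log (G_j)_{\ell\ell}+p\log\frac{\|\alpha_{\ell\cdot}\|^2}{p}\Big]+\|W\|^2+\frac{\|\beta\|^2}{\sigma_\beta^2}+2\mathcal R(W). \tag{4}$$

## 3 THEORETICAL GUARANTEES

Appendix A.1 states the assumptions. In brief, the model is correct, its parameters are bounded, its factors are pervasive, $n\asymp p$, and the graph has no extreme hubs.

**Theorem 1 (the dimension is exact).** *Under Assumptions 1–4, with probability tending to one, exactly $L-K$ fitted factors are collapsed and have $\mathrm{SNR}_\ell=0$. The other $K$ have $1/\mathrm{SNR}_\ell=O_P(1/N)$. In particular, RIPPLE selects exactly $K$ factors with probability tending to one.*

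The result includes pure noise, $K=0$, and any fixed positive threshold can replace the threshold one. Let $\widehat\vartheta$ collect the fitted means with the collapsed factors removed.

**Theorem 2 (the fitted basis minimizes $J$).** *Under Assumptions 1–4 there is a random $\vartheta^\dagger\in\mathcal O$ with*
$$\|\widehat\vartheta-\vartheta^\dagger\|=O_P(1),\qquad J(\vartheta^\dagger)-\min_{\mathcal O}J=O_P(N^{6/7}).$$

Each factor has norm of order $\sqrt N$, and $J$ varies on the scale $N$, so both errors are negligible.

To read the criterion, take $\lambda_g=0$ and consider the mixtures $(W,\alpha)=(W^0A,A^{-1}\alpha^0)$. The optimal column scaling is $\|W_{\cdot\ell}\|^2=n$. The determinants of $A$ then cancel, leaving
$$2J=\underbrace{\sum_i\operatorname{off}(F_i)+\sum_j\operatorname{off}(G_j)}_{\text{mean-field approximation}}+\underbrace{n\operatorname{off}(W^\top W)+p\operatorname{off}(\alpha\alpha^\top)}_{\text{prior}}+\text{const}. \tag{5}$$
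The prior terms vanish exactly at an SVD. With constant weights $w_{ij}$ the first two sums vanish there too, which is the Gaussian picture. For counts, those sums are the joint-diagonalization criterion of Flury (1984) and Pham & Cardoso (2001), applied to $n+p$ information matrices. Mean-field inference thus performs a form of blind source separation.

We next ask when the separation is correct. From here on $K\ge2$, the designs are intercepts, and the true scores are smooth on the graph (Assumption 5). Define
$$\mathrm{err}=\min_\pi\max_{k\le K}\max\big\{\sin\angle(\widehat W_{\cdot\pi(k)},W^0_{\cdot k}),\ \sin\angle(\widehat\alpha_{\pi(k)\cdot},\alpha^0_{k\cdot})\big\},$$
where $\pi$ ranges over matchings of the true factors to the surviving ones.

Let $x_i\in\mathbb R^{K+1}$ have zeroth coordinate 1 and $k$th coordinate $W^0_{ik}$, scaled to mean square one over cells. Define $z_j$ from $\alpha^0_{\cdot j}$ in the same way. Program $k$ has strength $\varsigma_k=\|W^0_{\cdot k}\|\|\alpha^0_{k\cdot}\|/\sqrt{np}$. Put
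$$\mathsf F_i=\frac1p\sum_jw_{ij}z_jz_j^\top,\qquad \mathsf G_j=\frac1n\sum_iw_{ij}x_ix_i^\top,\qquad \mathsf m=\frac1p\sum_j(\beta_j^0-\overline{\beta^0})z_j .$$
Let $\mathsf F_0,\mathsf G_0$ be the same matrices with $w\equiv1$. The symbol $\operatorname{av}$ averages over the $N$ matrices $\mathsf F_1,\dots,\mathsf F_n$ and $p$ copies of $\mathsf F_0$, or over $\mathsf G_1,\dots,\mathsf G_p$ and $n$ copies of $\mathsf G_0$. Two numbers govern recovery:
$$\varepsilon^2=\operatorname{av}\|\mathsf F^{\rm off}\|^2+\operatorname{av}\|\mathsf G^{\rm off}\|^2+\|\mathsf m\|^2,\qquad \Gamma^2=\min_{1\le k<k'\le K}\operatorname{Var}_i\log\frac{(\mathsf F_i)_{kk}}{(\mathsf F_i)_{k'k'}}. \tag{6}$$
The *coupling* $\varepsilon$ measures how much the programs interfere. The *information gap* $\Gamma$ measures how much cells differ in which program their counts are most informative about. A constant is *structural* if it depends only on $K$, $\sigma_\beta$, and upper and lower bounds for $n/p$, $w_{ij}$ and $\varsigma_k/\varsigma_{k'}$.

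**Theorem 3 (recovery without a singular-value gap).** *Under Assumptions 1–5, if $\Gamma$ is bounded away from zero, then*
$$\mathrm{err}\le C_1\,\varepsilon/\Gamma+o_P(1)$$
*for a structural constant $C_1$.*

Under symmetry the remaining bias disappears. In a *symmetric ensemble*, the cell parameters $(W^0_{i\cdot},\gamma_i^0+O_i)$ are i.i.d., and so, independently, are the gene parameters $(\alpha^0_{\cdot j},\beta_j^0,\xi_j^0)$. Their laws are fixed, bounded, and invariant under changing the sign of any one score or loading coordinate. No such coordinate is identically zero, and $n/N\to\omega\in(0,1)$. Here $\varepsilon$ and $\Gamma$ denote their limits.

**Theorem 4 (every program is recovered).** *There is a structural $c_1>0$ such that, under Assumptions 4–5, in any symmetric ensemble with $\varepsilon<c_1\Gamma$,*
$$\mathrm{err}\xrightarrow{p}0 .$$

Some condition is necessary, and for small effects we can locate the boundary. Consider the symmetric ensemble with $\gamma^0_i+O_i=0$ and constants $\beta^0_j=\beta_*\ne\xi_*=\xi_j^0$. Let the $W^0_{ik}$ be i.i.d. and the $\alpha^0_{kj}/t$ be i.i.d., with fixed laws of variance one. Let $\kappa_W$ and $\kappa_\alpha$ be the variances of their squares, that is, their kurtoses minus one.

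**Theorem 5 (a sharp threshold for small effects).** *Let Assumptions 4–5 hold, and put*
$$\Xi=\kappa_W\kappa_\alpha\big[\omega\kappa_\alpha+(1-\omega)\kappa_W\big]-8 .$$
*For every sufficiently small fixed $t>0$:*

*(a) if $\Xi>0$, then $\mathrm{err}\xrightarrow{p}0$;*

*(b) if $\Xi<0$, then $\mathrm{err}\ge1/(3\sqrt K)$ with probability tending to one.*

When the scores have the Gaussian kurtosis 3, the threshold is a loading kurtosis of 3 at every aspect ratio. This is the condition under which varimax identifies independent factors (Rohe & Zeng, 2023). Here it arises with no rotation step.

## 4 EXAMPLES

Assumptions 4–5 are in force in this section.

### 4.1 Rare cell types: the fit separates what the SVD merges

Take $K$ disjoint cell types $C_k$, each holding a fixed fraction $\rho\le1/(2K)$ of the cells. Give them disjoint marker sets $M_k$, each holding a fraction $\rho$ of the genes. Let the dispersion be constant, and for fixed $\delta\ne0$ let
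$$\eta^0_{ij}=\beta_*+\delta\sum_k\mathbb 1\{i\in C_k,\ j\in M_k\}.$$
The true factors are the centered indicators, with the means absorbed in $\beta^0$ and $\gamma^0$.

**Corollary 1.** *In this model $\mathrm{err}\le C\sqrt\rho+o_P(1)$, with $C$ independent of $\rho$. For $K=2$, the two nonzero singular values of $W^0\alpha^0$ are distinct, and its singular vectors are the sum and the difference of the two programs.*

*Proof.* The weights take a baseline value $w_0$ and a marker value $w_1\ne w_0$. Both $\mathsf F_0^{\rm off}$ and $\mathsf m$ are $O(\rho)$. An untyped cell has $\mathsf F_i=w_0\mathsf F_0$. A cell of type $k$ has $\mathsf F_i=w_0\mathsf F_0+(w_1-w_0)\rho\,zz^\top$, where $z_0=1$, $z_k^2=(1-\rho)/\rho$, and $z_{k'}^2=\rho/(1-\rho)$ otherwise. Its off-diagonal entries are $O(\sqrt\rho)$. The gene side is identical, so $\varepsilon\le C\rho$.

The log-ratio in (6) is zero on at least half the cells and bounded away from zero on $C_k$. Hence $\Gamma^2\ge c\rho$, and Theorem 3 applies. For $K=2$, the Gram matrices of scores and of loadings are both proportional to $I-\rho\mathbf 1\mathbf 1^\top$, which gives the last claim. □

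Thus the SVD mixes the two types equally even without noise, while the error of the mean-field fit shrinks as the types become rarer.

### 4.2 Overlapping programs: sparse recovery under a Gaussian prior

Fix a symmetric ensemble with low counts, $\mu_{ij}<\theta_j$ almost surely. Suppose $W^0_{i\cdot}$ has a density and is independent of $o_i=\gamma_i^0+O_i$. Keep each loading independently with probability $\rho$ and set the others to zero. Every pair of programs then shares a positive fraction of genes, and the strengths may be tied.

**Corollary 2.** *There is $\rho_0>0$ such that $\mathrm{err}\xrightarrow{p}0$ for every fixed $\rho\in(0,\rho_0)$.*

*Proof.* Structural constants can be chosen independently of $\rho$. In the population, $(\mathsf F_i)_{0k}=O(\sqrt\rho)$ and $(\mathsf F_i)_{kk'}=O(\rho)$ for $k\ne k'$. By symmetry, $\mathsf G_j$ is diagonal for a gene in no program. Hence $\varepsilon^2=O(\rho)$.

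As $\rho\to0$, $(\mathsf F_i)_{kk}$ converges uniformly to $r_k(o_i,W^0_{ik})$, where
$$r_k(o,x)=\mathbb E\big[w(o+\beta^0+x\alpha^0_k,\xi^0)\,(\alpha^0_k)^2\big]\big/\mathbb E(\alpha^0_k)^2 .$$
Here the expectation is over an unthinned gene, and $w(\eta,\xi)=e^{\eta+\xi}/(e^\eta+e^\xi)$ is strictly convex in $\eta<\xi$. So $r_k(o,\cdot)$ is even and strictly convex on the range of the scores. Since the scores have a density, $r_k/r_{k'}$ is not almost surely constant. Thus $\Gamma$ has a positive limit, and Theorem 4 applies. □

## 5 DISCUSSION

At the optimum of RIPPLE's objective, the fitted scales and the mean-field approximation together determine the number of factors and their basis. The half-Cauchy prior plays no part at leading order. Corollary 1 gives a mechanism for the separation of rare cell types reported on the lung atlas. Theorem 5 shows that the same mechanism mixes programs whose scores and loadings are too light-tailed, even with unlimited data.

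Two directions remain. (i) *Optimization*: it is open whether gradient training from a PCA start reaches the minimizer of $J$. (ii) *Misspecification*: our proof of exactness uses a likelihood ratio with mean one, and it does not say how much departure from the NB law can be tolerated.

## A THEORY

### A.1 Setting and assumptions

As in the RIPPLE paper, optimization is over a box $\Phi$. The variational means and $\gamma$ have entries in $[-C_\Phi,C_\Phi]$. The scales $\lambda_\ell$ and the variances of $W,\alpha,\beta$ lie in $(0,C_\Phi]$, and the variances of $\xi$ lie in $(0,1/16]$. Collapsed rows are also allowed and have zero divergence. That paper's further bound on the mean predictor is taken wide enough to be inactive.

**Assumption 1 (model).** The counts follow (1) with $0\le K\le L$ factors. All entries of $X,V,O,\beta^0,\gamma^0,W^0,\alpha^0,\xi^0$ are bounded in absolute value by $C_0$.

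**Assumption 2 (asymptotics).** $N\to\infty$ with $n/p\in[1/C_0,C_0]$. The ceiling $L$, the numbers of covariates, $\lambda_g$ and the prior hyperparameters are fixed.

**Assumption 3 (designs and strength).** The designs are fixed and contain intercepts. The matrices $\mathbf X=[X,W^0]$ and $\mathbf V=[V,\alpha^{0\top}]$ satisfy $\mathbf X^\top\mathbf X/n\succeq I/C_0$ and $\mathbf V^\top\mathbf V/p\succeq I/C_0$.

**Assumption 4 (estimator and graph).** The fit maximizes $\mathcal L$ over $\Phi$, where $C_\Phi\ge C_*+1$ and $C_*\ge C_0$ is the constant of Lemma 3(b). With probability tending to one, no column sum of $\mathsf P$ exceeds $N^{2/3}$.

**Assumption 5 (Theorems 3–5 only).** $K\ge2$, $X=\mathbf 1_n$, $V=\mathbf 1_p$ and $\mathcal R(W^0)=o_P(N)$. The last condition is automatic when $\lambda_g=0$.

**Conventions.** $E$ is expectation under a variational law with $Y$ fixed, and $\mathbb E$ is expectation over the data. In A.2 and A.3, $c$ and $C$ may depend on the constants above and on $\delta$ in Lemma 1. We write $a\lesssim b$, or $a=\widetilde O(b)$, for $|a|\le C(\log N)^Cb$.

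We use two facts freely. For a polynomial of bounded degree in Gaussian variables, each $L^k$ norm is at most a constant times the $L^2$ norm (Janson, 1997, Theorem 5.10). Also,
$$|\langle M,M'\rangle|\le\|M\|_{\rm op}\sqrt{\operatorname{rank}M'}\,\|M'\|. \tag{7}$$

### A.2 Preliminary lemmas

Let $f_{ij}(\eta,\xi)$ be the log-likelihood of $y=Y_{ij}$. With $\theta=e^\xi$ and $\sigma$ the logistic function,
$$\partial_\eta f=y-(y+\theta)\sigma(\eta-\xi),\qquad \partial_\xi f=\sum_{k=0}^{y-1}\frac{\theta}{\theta+k}-\theta\log\Big(1+\frac{e^\eta}\theta\Big)+\frac{\theta(e^\eta-y)}{e^\eta+\theta}.$$
Differentiating gives three facts, as in Lemma 2 of the RIPPLE paper.

- **(D1)** $f$ is strictly concave in $\eta$, with $-\partial^2_\eta f\ge c$ on compact sets of $(\eta,\xi)$, whatever $y$ is.
- **(D2)** $\partial_\eta f$ and its partial derivatives of order at most two are bounded by $C(y+e^\xi)$ on $\mathbb R^2$.
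- **(D3)** For bounded $\eta$ and all $\xi$, $|\partial_\xi f|+|\partial^2_\xi f|\le C(1+y)$.

Put $S_{ij}(t)=\partial_\eta f_{ij}(\eta^0_{ij},t)=e^t(Y_{ij}-\mu_{ij})/(\mu_{ij}+e^t)$. Let $S$, $S'$ and $\mathsf H$ be the matrices of $\partial_\eta f_{ij}$, $\partial_\xi\partial_\eta f_{ij}$ and $-\partial^2_\eta f_{ij}$ at the truth. Then $\mathbb ES=\mathbb ES'=0$ and $\mathbb E\mathsf H_{ij}=\mathbb ES_{ij}^2=w_{ij}\asymp1$.

**Lemma 1 (a good event).** *Fix $\delta>0$. For large $N$, the following hold with probability at least $1-\delta$.*

*(a) $\max Y_{ij}\le C\log N$ and $\|\mathsf P\|_{\rm op}\le N^{1/3}$.*

*(b) $\|S'\|_{\rm op}$, $\|\mathsf H-w\|_{\rm op}$ and $\sup_{\xi\in\mathbb R^p}\|(S_{ij}(\xi_j))\|_{\rm op}$ are at most $C\sqrt N$.*

*(c) All entries of $S\mathbf V$ and $\mathbf X^\top S$ are $\widetilde O(\sqrt N)$, and $\min_j\|S_{\cdot j}\|^2\ge cN$.*

*(d) $|\sum_i(1-\mathbb E)\partial_\xi f_{ij}(\eta^0_{ij},t)|\le C\sqrt{N\log N}$ for all $j$ and $|t|\le N$.*

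*Proof.* The counts are uniformly sub-exponential, and $\|\mathsf P\|_{\rm op}^2$ is at most the largest column sum. This gives (a).

By Latała (2005), an $n\times p$ matrix with independent centered entries and fourth moments at most $a^4$ has expected operator norm at most $Ca\sqrt N$. Moreover,
$$(S_{ij}(\xi_j))=\int (S'_{ij}(t))\operatorname{diag}(\mathbb 1\{t\le\xi_j\})\,dt,\qquad |S'_{ij}(t)|\le Ce^{-|t|}|Y_{ij}-\mu_{ij}|.$$
So the supremum in (b) is at most $\int\|(S'_{ij}(t))\|_{\rm op}dt$, which has mean $O(\sqrt N)$. Markov's inequality gives (b).

Bernstein's inequality and a union bound give the first part of (c). For the second, apply Hoeffding's inequality to $\min(S_{ij}^2,C)$, whose mean is at least $c$. For (d), apply Bernstein's inequality on a grid of mesh $1/N$ and interpolate by (D3). □

We work on this event from now on.

For a feasible law $\nu$ of $\xi_j$, let $\psi_j(\nu)=E_\nu\sum_if_{ij}(\eta^0_{ij},\xi_j)-\mathrm{KL}(\nu\|\text{prior})$. Let $\Psi_j=\max_\nu\psi_j(\nu)$ and $f_j^0=\sum_if_{ij}(\eta^0_{ij},\xi^0_j)$. Write $\dot\xi=\xi-\xi^0$.

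**Lemma 2 (dispersions).** *$\Psi_j\ge f^0_j-C\log N$, and $cNE_\nu\dot\xi_j^2\le\Psi_j-\psi_j(\nu)+C\log N$.*

*Proof.* For the first claim take $\nu=\mathcal N(\xi_j^0,N^{-4})$ and use (D3).

The divergence of $\mathrm{NB}(\mu,e^t)$ from $\mathrm{NB}(\mu,\theta_j)$ vanishes only at $t=\xi^0_j$. Its second derivative there is positive, since the variance has nonzero derivative in $t$. By compactness it is at least $c(t-\xi_j^0)^2$ on $|t|\le C_\Phi+1$, so its $\nu$-average is at least $cE_\nu\dot\xi_j^2$. With Lemma 1(d), and (D3) on the negligible event $|\xi_j|>N$,
$$\psi_j(\nu)\le f_j^0+C(N\log N\cdot E_\nu\dot\xi_j^2)^{1/2}+1-cNE_\nu\dot\xi_j^2 .$$
Complete the square and use the first claim. □

**Lemma 3 (exact representations).**

*(a) Each $\vartheta\in\mathcal O$ has $W=W^0A+XA'$ and $\alpha=A^{-1}\alpha^0+A''V^\top$ with $A$ invertible. If its entries are bounded, so are $A,A^{-1},A',A''$, and $\|W_{\cdot\ell}\|^2\asymp\|\alpha_{\ell\cdot}\|^2\asymp N$.*

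*(b) $J$ attains its minimum on $\mathcal O$, and the minimum is at most $CN$. The entries of all minimizers are bounded by a constant $C_*$ that does not depend on $C_\Phi$ or $\delta$.*

*(c) If $\vartheta$ has bounded entries and $\|\eta(\vartheta)-\eta^0\|^2\le CN$, then $\vartheta$ lies within a bounded distance of $\mathcal O$.*

*Proof.* Write $W_\perp=P_X^\perp W$ and $\alpha_\perp=\alpha P_V^\perp$, where $P^\perp$ projects off a design.

(a) The matrix $W_\perp\alpha_\perp=W^0_\perp\alpha^0_\perp$ has rank $K$, which gives the stated form. Put $u_\ell=\|W_{\cdot\ell}\|^2/n$ and $v_\ell=\|\alpha_{\ell\cdot}\|^2/p$. By Assumption 3, $u_\ell\asymp\|A_{\cdot\ell}\|^2+\|A'_{\cdot\ell}\|^2$ and $v_\ell\asymp\|(A^{-1})_{\ell\cdot}\|^2+\|A''_{\ell\cdot}\|^2$. In particular $u_\ell v_\ell\ge c$, and the rest follows.

(b) We have $J(\vartheta^0)\le CN$ and
$$2J\ge\sum_\ell\big[n(u_\ell-\log u_\ell)+N\log(u_\ell v_\ell)\big]+\|\beta\|^2/\sigma_\beta^2-CN .$$
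On $\{J\le J(\vartheta^0)\}$ this forces $u_\ell\asymp v_\ell\asymp1$ and $\|\beta\|^2\le CN$. So $W$, $\alpha$, and therefore $X\beta+\gamma V^\top$, have bounded entries. Multiplying the last matrix by $V(V^\top V)^{-1}$ bounds the entries of $\gamma$. Multiplying it by $(X^\top X)^{-1}X^\top$ then bounds those of $\beta$. The sublevel set is compact.

(c) The matrix $M=W_\perp\alpha_\perp-W^0_\perp\alpha^0_\perp$ has norm $O(\sqrt N)$. Weyl's inequality gives $\sigma_K(W_\perp\alpha_\perp)\ge cN$, so both factors have least singular value at least $c\sqrt N$. Put $A=\alpha^0_\perp\alpha_\perp^+$. Then $W_\perp-W^0_\perp A=M\alpha_\perp^+$ has bounded norm, and $A,A^{-1}$ are bounded. Since $W^0_\perp(A\alpha_\perp-\alpha^0_\perp)=M(I-\alpha_\perp^+\alpha_\perp)$, the norm of $\alpha_\perp-A^{-1}\alpha^0_\perp$ is bounded too.

Replace $W_\perp,\alpha_\perp$ by $W^0_\perp A,A^{-1}\alpha^0_\perp$. The remaining error in $\eta$ has norm $O(\sqrt N)$ and the form $Xb+gV^\top$. Changes of bounded norm in $\beta$ and $\gamma$ remove it. □

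Let $\langle M,M'\rangle_w=\sum w_{ij}M_{ij}M'_{ij}$, and let $\Pi$ be the $w$-orthogonal projection onto the matrices $\mathbf Xb+g\mathbf V^\top$. Define
$$\mathcal Q(M)=\langle S,M\rangle-\tfrac12\|M\|_w^2,\qquad \Delta=\Pi\big((S_{ij}/w_{ij})\big).$$
Then $\mathcal Q(M)=\mathcal Q(\Pi M)+\mathcal Q(\Pi^\perp M)$. The maximum of $\mathcal Q$ on the range of $\Pi$ is $\mathcal Q(\Delta)\ge0$.

**Lemma 4 (the projection).** *For every $M$,*
$$|(\Pi M)_{ij}|\le CN^{-1/2}(\|M_{i\cdot}\|+\|M_{\cdot j}\|)+C\|M\|/N .$$
*Moreover $\|\Delta\|\le C\sqrt N$, and $\Delta=\mathbf Xb+g\mathbf V^\top$ with all entries of $b,g$ of size $\widetilde O(N^{-1/2})$.*

*Proof.* Write $\Pi M=\mathbf Xb+g\mathbf V^\top$ with $\mathbf X^\top g=0$, so that $\|b\|+\|g\|\le C\|\Pi M\|/\sqrt N$. The normal equation $\sum_jw_{ij}(M-\Pi M)_{ij}\mathbf V_{j\cdot}=0$ gives
$$\|g_{i\cdot}\|\le\frac CN\Big(\Big\|\sum_jw_{ij}M_{ij}\mathbf V_{j\cdot}\Big\|+\|\Pi M\|\Big),$$
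and symmetrically for $b_{\cdot j}$. Cauchy–Schwarz gives the first claim. By (7), $\|\Delta\|_w^2=\langle S,\Delta\rangle\le C\sqrt N\|\Delta\|$. The display and Lemma 1(c) give the last claim. □

**Lemma 5 (quadratic approximation).** *Let $D$ be a random matrix of bounded rank and $\dot\xi$ a Gaussian vector. Suppose that for each $k$ the $L^k$ norms of $D_{ij}$ and $\dot\xi_j$ are $\widetilde O(\epsilon_{ij})$, where $\max\epsilon_{ij}\lesssim N^{-1/6}$ and $\sum\epsilon_{ij}^2\lesssim N$. Then*
$$\sum_{ij}E\big[f_{ij}(\eta^0_{ij}+D_{ij},\xi_j)-f_{ij}(\eta^0_{ij},\xi_j)\big]=E\mathcal Q(D)+\widetilde O(N^{5/6}).$$
*Also, for any $D,D'$ of bounded rank with $E\|D\|^2+E\|D'\|^2\lesssim N$,*
$$|E\mathcal Q(D)-E\mathcal Q(D')|\lesssim(N\,E\|D-D'\|^2)^{1/2}. \tag{8}$$

*Proof.* By (D2), the bracket equals $S_{ij}D_{ij}+S'_{ij}\dot\xi_jD_{ij}-\frac12\mathsf H_{ij}D_{ij}^2$ plus a remainder $\widetilde O(e^{|\dot\xi_j|}(|D_{ij}|+|\dot\xi_j|)^3)$. The remainders have total mean $\widetilde O(\sum\epsilon_{ij}^3)=\widetilde O(N^{5/6})$. The matrices $(\dot\xi_jD_{ij})$ and $(D_{ij}^2)$ have bounded rank and mean squared norm $\widetilde O(N^{2/3})$. Pair them with $S'$ and $\mathsf H-w$ using (7). Inequality (8) follows from (7) and Cauchy–Schwarz. □

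Now fix $\vartheta^\dagger\in\mathcal O$ with bounded entries. Draw $\vartheta$ from a feasible $K$-factor variational law with $\|E\vartheta-\vartheta^\dagger\|\lesssim1$, and mark differences from $\vartheta^\dagger$ by dots. Then
$$\eta(\vartheta)-\eta^0=\Theta+\dot W\dot\alpha,\qquad \Theta=(X\dot\beta+W^\dagger\dot\alpha)+(\dot\gamma V^\top+\dot W\alpha^\dagger)=\mathbf Xb+g\mathbf V^\top. \tag{9}$$
By Lemma 3(a), $b_{\cdot j}$ is the image of $(\dot\beta_{\cdot j},\dot\alpha_{\cdot j})$ under a bounded matrix with bounded inverse. The same holds for $g_{i\cdot}$ and $(\dot\gamma_{i\cdot},\dot W_{i\cdot})$.

Let $\iota$ run over the $d$ scalar coordinates of $(W,\alpha,\beta)$, with variances $s_\iota^2$ and total divergence $\mathrm{KL}_{\rm main}$. Then $\sum w_{ij}\operatorname{Var}\Theta_{ij}=\sum_\iota I_\iota s^2_\iota$. Here $I_\iota\asymp N$ equals $p(F_i)_{\ell\ell}$, $n(G_j)_{\ell\ell}$ or $\sum_iw_{ij}X_{ih}^2$, evaluated at $\vartheta^\dagger$. Put
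$$\mathcal K=\frac K2(n\log p+p\log n+p)+\frac12\sum_{h,j}\log\Big(\sigma_\beta^2\sum_iw_{ij}X_{ih}^2\Big)=\frac d2\log N+O(N).$$

**Lemma 6 (the cost of a representation).** *If $\mathcal U$ omits $\widetilde O(N^{1/3})$ coordinates, then*
$$\tfrac12\sum_{\iota\in\mathcal U}I_\iota s_\iota^2+\mathrm{KL}_{\rm main}+\mathcal R(EW)\ge\mathcal K+J(\vartheta^\dagger)-\widetilde O(N^{5/6}).$$
*The two sides agree up to this error when nothing is omitted, $s_\iota^2=1/I_\iota$ and $\lambda_\ell^2=\|E\alpha_{\ell\cdot}\|^2/p$.*

*Proof.* A coordinate with mean $m$, variance $s^2$ and prior variance $v$ has divergence $\frac12[(m^2+s^2)/v+\log v-1-\log s^2]$. Drop the terms $s^2/v$, which total $O(1)$ in the equality case. For $\iota\in\mathcal U$ use $Is^2-1-\log s^2\ge\log I$. For the other coordinates use $-1-\log s^2\ge\log I-C\log N$. Then minimize over $\lambda_\ell$.

This yields $\mathcal K+J$, except that the prior and graph terms of (4) are evaluated at $E\vartheta$. Moving them to $\vartheta^\dagger$ costs $\widetilde O(\sqrt N)$ for the prior terms and $\widetilde O(\sqrt N\,\|I-\mathsf P\|_{\rm op})=\widetilde O(N^{5/6})$ for the graph term. □

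This profiling of the variances also appears, for a surrogate objective, in Remark 10 of the RIPPLE paper.

### A.3 Exact dimension and the fitted basis

We prove Theorems 1 and 2 together. Put $\Lambda=\sum_{ij}E[f_{ij}(\eta_{ij},\xi_j)-f_{ij}(\eta^0_{ij},\xi_j)]$, so that
$$\mathcal L=\Lambda+\sum_j\psi_j-\mathrm{KL}_{W,\alpha,\beta}-\sum_\ell h(\lambda_\ell)-\mathcal R(EW).$$
Put $\mathcal L_*=\sum_j\Psi_j+\mathcal Q(\Delta)-\mathcal K$.

**Step 1 (a comparison configuration).** Let $\vartheta^\dagger$ minimize $J$. By Lemma 4 and (9), we can move its entries by $\widetilde O(N^{-1/2})$ to obtain means with $E\Theta=\Delta$. Take the variances and scales of the equality case of Lemma 6, collapse the other factors, and let each dispersion law attain $\Psi_j$. This configuration is feasible by Lemma 3(b).

Lemma 2 gives $E\dot\xi_j^2\lesssim1/N$, so Lemma 5 applies with $\epsilon_{ij}=N^{-1/2}$. Removing $\dot W\dot\alpha$ by (8) gives $\Lambda=\mathcal Q(\Delta)-\frac12\sum I_\iota s_\iota^2+\widetilde O(N^{5/6})$. Hence
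$$\max\mathcal L\ge\mathcal L_*-\min_{\mathcal O}J-\widetilde O(N^{5/6})\ge\sum_j\Psi_j-\frac d2\log N-CN. \tag{10}$$

**Step 2 (only $K$ factors are large).** From here on $q$ is the fitted law and $D=\eta-\eta^0$. By (D1),
$$f_{ij}(\eta_{ij},\xi_j)-f_{ij}(\eta^0_{ij},\xi_j)\le S_{ij}(\xi_j)D_{ij}-c\,\mathbb 1\{|\xi_j-E\xi_j|\le1\}\min(D_{ij}^2,1).$$
The entry $D_{ij}$ is a Gaussian polynomial with bounded second moment, independent of $\xi$. The Paley–Zygmund inequality gives $E\min(D_{ij}^2,1)\ge cED_{ij}^2$. By Lemma 1(b) and (7),
$$\Lambda\le C\sqrt N\|ED\|-cE\|D\|^2\le CN-2c_0E\|D\|^2 .$$
With (10),
$$2c_0E\|D\|^2+\mathrm{KL}_{W,\alpha,\beta}+\sum_j(\Psi_j-\psi_j)\le\frac d2\log N+CN. \tag{11}$$

In particular $\|ED\|^2\lesssim N$, so $\sigma_K(P_X^\perp\widehat W\widehat\alpha P_V^\perp)\ge cN$ if $K\ge1$. Order the factors by decreasing $\|\widehat W_{\cdot\ell}\|\|\widehat\alpha_{\ell\cdot}\|$. That singular value is at most the sum of these products over $\ell\ge K$. The boxes then force $\|\widehat W_{\cdot\ell}\|^2\asymp\|\widehat\alpha_{\ell\cdot}\|^2\asymp N$ for $\ell\le K$. These $K$ factors, with $\beta$ and $\gamma$, form the *main block*, whose means we call $\widehat\vartheta$.

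Write $s_{i\ell}^2$ and $\tau_{\ell j}^2$ for the score and loading variances. Then
$$E\|D\|^2=\|ED\|^2+\sum_\ell\Big[\|\widehat W_{\cdot\ell}\|^2\sum_j\tau_{\ell j}^2+E\|\alpha_{\ell\cdot}\|^2\sum_is_{i\ell}^2\Big]+\sum_{h,j}\|X_{\cdot h}\|^2\operatorname{Var}\beta_{hj}. \tag{12}$$
Each of the $d$ main variances has coefficient at least $cN$ here. Minimizing over $\lambda$ shows that $\mathrm{KL}_{\rm main}\ge-\frac12\sum\log s_\iota^2-CN$. Since $cNs^2-\frac12\log s^2\ge\frac12\log N-C$, we get $c_0E\|D\|^2+\mathrm{KL}_{\rm main}\ge\frac d2\log N-CN$. Subtracting this from (11),
$$E\|D\|^2+\mathrm{KL}_{\rm sur}+\sum_j(\Psi_j-\psi_j)\le CN. \tag{13}$$
Here $\mathrm{KL}_{\rm sur}$ is the divergence of the *surplus block*, which consists of the uncollapsed factors with $\ell>K$. Denote its scores by $U$ and its loadings by $Z$. It may be empty.

**Step 3 (localization).** For a surplus factor, (13) bounds $\sum(x-1-\log x)$ by $CN$, both for $x=s_{i\ell}^2$ and for $x=\tau^2_{\ell j}/\lambda_\ell^2$. So at least half of each list is at least $c$. With (12) and (13), this gives
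$$E\|Z\|^2\le C,\qquad E\|Z_{\ell\cdot}\|^2/\lambda_\ell^2\le CN,\qquad \tau_{\ell j}^2\ge c\lambda_\ell^2\ \text{ for at least }p/2\text{ genes}. \tag{14}$$
Hence $\|EU\,EZ\|^2\le CN$, and so $\|\eta(\widehat\vartheta)-\eta^0\|^2\le CN$. Lemma 3(c) supplies a new $\vartheta^\dagger\in\mathcal O$ with $\|\widehat\vartheta-\vartheta^\dagger\|\le C$. Use it in (9), so that $D=\Theta+\dot W\dot\alpha+UZ$. Set
$$\epsilon_i^2=E\|(\dot\gamma_{i\cdot},\dot W_{i\cdot})\|^2,\qquad \epsilon_j'^{\,2}=E\|(\dot\beta_{\cdot j},\dot\alpha_{\cdot j},Z_{\cdot j},\dot\xi_j)\|^2 .$$
Each is bounded. Their total is $\widetilde O(1)$ by (12)–(14) and Lemma 2. The sets of *bad* cells $\mathcal I=\{i:\epsilon_i>N^{-1/6}\}$ and *bad* genes $\mathcal J=\{j:\epsilon'_j>N^{-1/6}\}$ therefore have size $\widetilde O(N^{1/3})$. A superscript $\circ$ means that the bad rows of $g$ and the bad columns of $b$ and $Z$ are set to zero.

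**Step 4 (separating the two blocks).** We bound $\Lambda$ on three sets of entries.

*Bad genes.* Delete $g\mathbf V^\top+\dot W\dot\alpha$ from $D$. Entry $(i,j)$ changes by $O(\epsilon_i)$ in $L^2$. By (D2) the total error is $\widetilde O(|\mathcal J|\sum_i\epsilon_i)=\widetilde O(N^{5/6})$.

*Bad cells and good genes.* By concavity, row $i$ contributes at most $\sum_{j\notin\mathcal J}ES_{ij}(\xi_j)\,ED_{ij}$. We have $|ES_{ij}(\xi_j)-S_{ij}|\lesssim\epsilon'_j$ and $|ED_{ij}-Eg_{i\cdot}^\top\mathbf V_{j\cdot}|\le C\epsilon'_j$. By Lemma 1(c), the row contributes at most $\widetilde O(\sqrt N+|\mathcal J|+\sum_j\epsilon_j')=\widetilde O(\sqrt N)$. The total is again $\widetilde O(N^{5/6})$.

*Good cells and good genes.* Apply Lemma 5 to $D$ restricted to this block, with $\dot\xi$ set to zero on $\mathcal J$ and $\epsilon_{ij}=\epsilon_i\mathbb 1\{i\notin\mathcal I\}+\epsilon'_j\mathbb 1\{j\notin\mathcal J\}$. The restricted matrix differs from $\Theta^\circ+UZ^\circ$ by $\dot W\dot\alpha$ on the block, and by $\widetilde O(1)$ in mean squared norm on each bad row or column. By (8) we may replace it with $\Theta^\circ+UZ^\circ$. The two summands are independent, and $E\Theta^\circ$ lies in the range of $\Pi$. So
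$$E\mathcal Q(\Theta^\circ+UZ^\circ)\le\mathcal Q(\Delta)+E\mathcal Q(\Pi^\perp(UZ^\circ))-\tfrac12\sum_{\iota\text{ good}}I_\iota s_\iota^2 .$$

Define
$$\mathrm{Gain}(U)=\mathcal Q(\Pi^\perp(UZ^\circ))+\sum_{j\in\mathcal J}\Big[\sum_if_{ij}\big((\eta^0+\mathbf Xb+UZ)_{ij},\xi_j\big)-f_j^0\Big].$$
For good genes use $\psi_j\le\Psi_j$. For bad genes use $\psi_j\le E\sum_if_{ij}(\eta^0_{ij},\xi_j)$ and $f_j^0\le\Psi_j+C\log N$. With Lemma 6,
$$\max\mathcal L\le\mathcal L_*-J(\vartheta^\dagger)+E\,\mathrm{Gain}(U)-\mathrm{KL}_{\rm sur}+\widetilde O(N^{5/6}). \tag{15}$$

**Step 5 (correlation improves the surplus block).** Let $\tau_j^2=\sum_\ell\operatorname{Var}Z^\circ_{\ell j}\le N^{-1/3}$ and $\mathsf T=\sum_j\tau_j^2\le C$. For $t\in(0,1)$ put
$$\widetilde Z=Z^\circ-EZ^\circ,\qquad R=S\widetilde Z^\top,\qquad U'=U+tR .$$
By Lemma 1(c), $E\|R\|^2=\sum_j\tau_j^2\|S_{\cdot j}\|^2\ge cN\mathsf T$. Replacing $U$ with $U'$ changes the quadratic part of the gain by
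$$t\langle S,RZ^\circ\rangle-t\big\langle\Delta+\Pi^\perp(UZ^\circ),RZ^\circ\big\rangle_w-\tfrac{t^2}2\|\Pi^\perp(RZ^\circ)\|_w^2 .$$
Since $E[RZ^\circ]=S\operatorname{diag}(\tau_j^2)$, the first term has mean $tE\|R\|^2$. By (14) and Gaussian moment comparison, the third has mean at least $-Ct^2E\|R\|^2$.

In the second term, $U$ is independent of $\widetilde Z$ and odd moments of $\widetilde Z$ vanish. Its inner product therefore has mean
$$\big\langle\Delta+\Pi^\perp(EU\,EZ^\circ),\,S\operatorname{diag}(\tau_j^2)\big\rangle_w+\sum_{\ell,\ j\notin\mathcal J}\tau_{\ell j}^2\big\langle EU_{\cdot\ell}\,e_j^\top,\ \Pi^\perp(S_{\cdot j}\,EZ^\circ_{\ell\cdot})\big\rangle_w .$$
The first pairing involves matrices of norms $O(\sqrt N)$ and $O(N^{1/3})$. In the sum, the outer product $S_{\cdot j}EZ^\circ_{\ell\cdot}$ has entries $\widetilde O(N^{-1/6})$. By Lemma 4 so does its image under $\Pi^\perp$, and only one column enters the pairing. The whole mean is thus $\widetilde O(N^{5/6})$.

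On the bad genes, $R$ is centered and independent of every other variable in the gain, so the first-order change has mean zero. By (D2) and (14), the second-order loss is at most $Ct^2\log N\cdot E\|R\|^2$. Altogether,
$$E\,\mathrm{Gain}(U')\ge E\,\mathrm{Gain}(U)+(t-Ct^2\log N)E\|R\|^2-\widetilde O(N^{5/6}). \tag{16}$$

**Step 6 (even the improved block gains nothing).** We build a mixture of alternatives that does not depend on the data. An alternative is indexed by a number of surplus factors, a gene set $\mathcal J$, a vector $\zeta=(\lambda,(b_{\cdot j},\xi_j)_{j\in\mathcal J})$, and matrices $U$ and $Z'$. Put $Z=\operatorname{diag}(\lambda)Z'$. Genes outside $\mathcal J$ have predictor $\eta^0+\Pi^\perp(UZ^\circ)$ and their true dispersion. Genes in $\mathcal J$ have predictor $\eta^0+\mathbf Xb+UZ$ and log-dispersion $\xi_j$.

Define the mixing law $\pi$ as follows.

- The number of factors is uniform on $\{0,\dots,L\}$.
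- Each gene enters $\mathcal J$ independently with probability $1/p$.
- The coordinates of $\zeta$ are independent, with mass proportional to $e^{-|x|}$ on $N^{-5}\mathbb Z$.
- The entries of $U$ and $Z'$ are independent standard normals.

Let $\mathrm{LR}$ be the likelihood ratio of an alternative to the truth. Then $\mathbb E\int\mathrm{LR}\,d\pi=1$, so the integral is at most $N$ with probability at least $1-1/N$. On that event Jensen's inequality gives, simultaneously for all laws $q'$,
$$E_{q'}\log\mathrm{LR}\le\mathrm{KL}(q'\|\pi)+\log N .$$

Take for $q'$ the fitted law of these indices, with $U'$ in place of $U$ and with $\zeta$ rounded to the grid. The discrete indices contribute $\widetilde O(N^{1/3})$ to the divergence. Given $Z'$, the matrix $U'$ is Gaussian with its mean shifted by $tR$, and $ER=0$. Hence
$$\mathrm{KL}(q'\|\pi)\le\mathrm{KL}_{\rm sur}+\tfrac{t^2}2E\|R\|^2+\widetilde O(N^{1/3}).$$

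It remains to compare $\log\mathrm{LR}$ with the gain. The entries of $U'$ are Gaussian with second moments $\widetilde O(1)$. By (D2), (D3) and (14), the gradient of $\log\mathrm{LR}$ in $\zeta$ has mean $\ell_1$ norm $\widetilde O(N^2)$ along the rounding segment, so rounding costs $o(1)$. By Lemma 4, entry $(i,j)$ of $\Pi^\perp(U'Z^\circ)$ has $L^k$ norms $\widetilde O(N^{-1/2}+\epsilon'_j\mathbb 1\{j\notin\mathcal J\})$. Apply Lemma 5 to the good columns with $\dot\xi=0$, and restore the bad columns in $\mathcal Q$ by (8). This gives $E_{q'}\log\mathrm{LR}=E\,\mathrm{Gain}(U')+\widetilde O(N^{5/6})$.

Combining these bounds with (16) at $t=c/\log N$,
$$E\,\mathrm{Gain}(U)-\mathrm{KL}_{\rm sur}\le-cN\mathsf T/\log N+\widetilde O(N^{5/6}).$$
With (10) and (15), we obtain
$$\big[J(\vartheta^\dagger)-\min_{\mathcal O}J\big]+\frac{cN\mathsf T}{\log N}\lesssim N^{5/6}. \tag{17}$$
Both terms on the left are nonnegative.

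**Step 7 (exact collapse).** Suppose the surplus block contains a factor $\ell$. By (14) and (17), $cN\lambda_\ell^2\le\mathsf T\lesssim N^{-1/6}$, so $\lambda_\ell\lesssim N^{-7/12}$.

Let $\eta^-$ be the predictor without this factor, and put $\widetilde S_{ij}=E\,\partial_\eta f_{ij}(\eta^-_{ij},\xi_j)$. By (13) and (14), $E\|\eta^--\eta^0\|^2\le CN$. Thus (D2) and Lemma 1(b) give $\|\widetilde S\|_{\rm op}\lesssim\sqrt N$. By strict concavity and independence, the factor adds strictly less than
$$\|\widetilde S\|_{\rm op}\,\|EU_{\cdot\ell}\|\,\|EZ_{\ell\cdot}\|$$
to the expected log-likelihood. Its divergence is at least
$$\tfrac12\|EU_{\cdot\ell}\|^2+\frac{\|EZ_{\ell\cdot}\|^2}{2\lambda_\ell^2}\ge\frac{\|EU_{\cdot\ell}\|\,\|EZ_{\ell\cdot}\|}{\lambda_\ell},$$
and its other penalties are nonnegative. For large $N$, collapsing it and resetting its scores to the prior strictly increases $\mathcal L$. This is a contradiction, so the surplus block is empty.

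The scores of a collapsed factor do not enter the likelihood. They equal their prior at the maximum, and so $\mathrm{SNR}_\ell=0$. A main factor has $\sum_is_{i\ell}^2\le C$ by (12) and (13). It also has $\|P_X^\perp\widehat W_{\cdot\ell}\|^2\ge cN$, by the proof of Lemma 3(c). Hence $\mathrm{SNR}_\ell\ge cN$. Since $\delta$ was arbitrary, Theorem 1 follows. Step 3 and (17) give Theorem 2. □

### A.4 Recovery of the programs

In this section the constants $c,C$ are structural, except in the proof of Theorem 5, where they may also depend on the two fixed laws.

By Lemma 3(a), each $\vartheta\in\mathcal O$ has $W_{i\ell}\propto a_\ell^\top x_i$ and $\alpha_{\ell j}\propto b_\ell^\top z_j$, with positive factors and unit vectors $a_\ell,b_\ell\in\mathbb R^{K+1}$. Put $\mathbf A=[e_0,a_1,\dots,a_K]$ and $\mathbf B=[e_0,b_1,\dots,b_K]$, with lower right $K\times K$ blocks $A$ and $B$. Exactness of the representation means that
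$$\text{each column of }A\text{ is a positive multiple of that column of }\operatorname{diag}(\varsigma)B^{-\top}. \tag{18}$$
Define
$$\mathcal C(\mathbf A,\mathbf B)=\operatorname{av}\operatorname{off}(\mathbf B^\top\mathsf F\mathbf B)+\operatorname{av}\operatorname{off}(\mathbf A^\top\mathsf G\mathbf A).$$
Before the columns are normalized, $\det A\det B=\prod_k\varsigma_k$. So, with $u_\ell=\|W_{\cdot\ell}\|^2/n$, (4) becomes
$$\frac2NJ=\text{const}+\mathcal C(\mathbf A,\mathbf B)+\frac nN\sum_\ell(u_\ell-1-\log u_\ell)+\frac{\|\beta\|^2}{N\sigma_\beta^2}+\frac2N\mathcal R(W).$$

Averaging $\eta(\vartheta)=\eta^0$ over cells shows that $\beta-\beta^0$ lies in the span of $\mathbf 1_p$ and the rows of $\alpha^0$. Therefore
$$\|\beta\|^2\ge\|\beta^0-\overline{\beta^0}\mathbf 1_p\|^2-p\,\mathsf m^\top\mathsf F_0^{-1}\mathsf m .$$
Consider a fixed pair $(\mathbf A',\mathbf B')$ satisfying (18) whose vectors $a'_\ell,b'_\ell$ have zero intercept coordinates. It is realized with $u_\ell=1$, with $\beta$ the centered $\beta^0$, and with graph term $o_P(N)$. By Theorem 2, the pair of $\vartheta^\dagger$ satisfies
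$$\mathcal C(\mathbf A,\mathbf B)\le\mathcal C(\mathbf A',\mathbf B')+\mathsf m^\top\mathsf F_0^{-1}\mathsf m/\sigma_\beta^2+o_P(1). \tag{19}$$

Let $\mathrm{dev}^2=\min_\pi\sum_k[\sin^2\angle(a_{\pi(k)},e_k)+\sin^2\angle(b_{\pi(k)},e_k)]$. Suppose $\mathsf F_0$ and $\mathsf G_0$ are within $1/2$ of $I$ in operator norm. Then every $\mathsf F_i$ and $\mathsf G_j$ has eigenvalues in $[c,C]$, and $\mathrm{err}\le C\,\mathrm{dev}+o_P(1)$.

The value $\operatorname{off}(M)$ is the sum of $x-1-\log x$ over the eigenvalues of the correlation matrix of $M$. Consequently
$$\operatorname{off}(M)\asymp\|M^{\rm off}\|^2\quad\text{when the eigenvalues of }M\text{ lie in }[c,C]. \tag{20}$$
Let $\mathcal C_D$ be $\mathcal C$ with each $\mathsf F$ and $\mathsf G$ replaced by its diagonal. The next lemma is a global, quantitative form of the identifiability of joint diagonalization; compare Pham & Cardoso (2001) and Afsari (2008).

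**Lemma 7 (the diagonal case).** *Under (18), $\Gamma^2\,\mathrm{dev}^2\le C\,\mathcal C_D$.*

*Proof.* Both $\Gamma$ and $\mathrm{dev}$ are bounded, so we may assume $\mathcal C_D\le c\Gamma^2$ for a small $c$. The diagonals of $\mathsf F_0$ and $\mathsf G_0$ equal $I$. Hence
$$\|\mathbf A^\top\mathbf A-I\|^2+\|\mathbf B^\top\mathbf B-I\|^2\le C\mathcal C_D .$$
In particular $\mathbf B$ is well conditioned, and the intercept coordinates of $a_\ell,b_\ell$ are $O(\sqrt{\mathcal C_D})$.

Let $\mathsf D,\mathsf D'$ be the diagonals of $\mathsf F_i,\mathsf F_{i'}$. Put $M=\mathbf B^\top\mathsf D\mathbf B$, $M'=\mathbf B^\top\mathsf D'\mathbf B$ and $r=M'_{\ell\ell}/M_{\ell\ell}$. The vector $\mathbf B^\top(\mathsf D'-r\mathsf D)b_\ell=(M'-rM)e_\ell$ involves only off-diagonal entries. By (20),
$$\sum_kb_{k\ell}^2(\mathsf D'_{kk}/\mathsf D_{kk}-r)^2\le C[\operatorname{off}(M)+\operatorname{off}(M')].$$
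For $k\ne k'$, the left side is at least
$$c\,b_{k\ell}^2b_{k'\ell}^2\Big(\log\frac{\mathsf D'_{kk}}{\mathsf D'_{k'k'}}-\log\frac{\mathsf D_{kk}}{\mathsf D_{k'k'}}\Big)^2 .$$
Averaging over $i,i'$ gives $b_{k\ell}^2b_{k'\ell}^2\le C\mathcal C_D/\Gamma^2$ for $1\le k<k'$. So each $b_\ell$ is within $C\sqrt{\mathcal C_D}/\Gamma$ of some $\pm e_k$. These indices are distinct, because $\mathbf B$ is nearly orthogonal. By (18), each $a_\ell$ satisfies the same bound with the same index. □

*Proof of Theorem 3.* Since $\mathrm{err}\le1$, we may assume that $\varepsilon/\Gamma$, and hence $\varepsilon$, is small. Then $\mathsf F_0$ and $\mathsf G_0$ are close to $I$, and (20) gives $\mathcal C(I,I)\le C\varepsilon^2$. By (19), $\mathcal C(\mathbf A,\mathbf B)\le C\varepsilon^2+o_P(1)$. Its terms involving $\mathsf F_0$ and $\mathsf G_0$ show that $\mathbf A$ and $\mathbf B$ are well conditioned. By (20) and the triangle inequality, $\mathcal C_D\le C(\mathcal C+\varepsilon^2)$. Apply Lemma 7. □

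**Passing to the population.** In a symmetric ensemble, Assumptions 1–3 hold with probability tending to one. The bounds of A.3 are uniform over the truths they allow, so Theorem 2 applies conditionally. Standardize $x_i$ and $z_j$ by population moments, which changes nothing in the limit. Then $\mathsf F_0,\mathsf G_0\to I$ and $\mathsf m\to0$.

By Hoeffding's inequality, all $\mathsf F_i$ and $\mathsf G_j$ are uniformly close to their expectations given cell $i$ or gene $j$. The averages of $\log v^\top\mathsf Fv$ and $\log v^\top\mathsf Gv$ converge uniformly over unit vectors $v$, since they are uniformly Lipschitz. So (19) holds for the population criterion, with error $o_P(1)$. Below, $\mathcal C$ denotes that criterion, and Lemma 7 holds for it with the same proof.

For a unit vector $v$, put
$$\chi(v)=\|(vv^\top)^{\rm off}\|^2=1-\sum_kv_k^4 .$$
It lies between $\min_k\sin^2\angle(v,e_k)$ and twice that number.

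*Proof of Theorem 4.* Put $r_{\mathsf F}(v)=v^\top\mathsf F^{\rm off}v/v^\top\operatorname{diag}(\mathsf F)v$, and define $r_{\mathsf G}$ likewise. Directly from the definitions,
$$\mathcal C(\mathbf A,\mathbf B)-\mathcal C(I,I)=\mathcal C_D+\sum_\ell\big[\operatorname{av}\log(1+r_{\mathsf F}(b_\ell))+\operatorname{av}\log(1+r_{\mathsf G}(a_\ell))\big].$$
Changing the sign of a cell's $k$th score conjugates its matrix $\mathsf F$ by the $k$th sign change, because the gene law is symmetric. The cell law is symmetric too, so $\operatorname{av}r_{\mathsf F}(v)=0$. The same holds for $r_{\mathsf G}$.

Since $1+r\ge c$, we have $\log(1+r)\ge r-Cr^2$. Also $r_{\mathsf F}(v)^2\le C\|\mathsf F^{\rm off}\|^2\chi(v)$, and similarly for $\mathsf G$. By Lemma 7,
$$\mathcal C(\mathbf A,\mathbf B)-\mathcal C(I,I)\ge(c\Gamma^2-C\varepsilon^2)\,\mathrm{dev}^2 .$$
The left side is at most $o_P(1)$ by (19). For small $c_1$, this gives $\mathrm{dev}\to0$. □

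*Proof of Theorem 5.* Let $w_*$ and $w_*''$ be the weight and its second $\eta$-derivative at $(\beta_*,\xi_*)$. Since $\beta_*\ne\xi_*$, the ratio $r=w_*''/w_*$ is nonzero. For a unit vector $v$, put
$$\varphi_{\mathsf F}(v)=\mathbb E\log(v^\top\mathsf F_iv/w_*),\qquad \varphi_{\mathsf G}(v)=\mathbb E\log(v^\top\mathsf G_jv/w_*).$$
With $\mathcal C_0=\operatorname{off}(\mathbf A^\top\mathbf A)+\operatorname{off}(\mathbf B^\top\mathbf B)$,
$$\mathcal C=\text{const}+\mathcal C_0+\sum_\ell\big[\omega\varphi_{\mathsf F}(b_\ell)+(1-\omega)\varphi_{\mathsf G}(a_\ell)\big].$$
The function $\varphi_{\mathsf F}$ is smooth in $(t,v)$, even in $t$, and zero at $t=0$. It is even in each coordinate of $v$ and symmetric in $v_1,\dots,v_K$.

First let $v_0=0$. For a cell with scores $x\in\mathbb R^K$, expanding the weight gives
$$v^\top\mathsf Fv/w_*=1+\tfrac12rt^2\,x^\top Q_vx+O(t^4),\qquad (Q_v)_{kk}=1+\kappa_\alpha v_k^2,\quad (Q_v)_{kk'}=2v_kv_{k'} .$$
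By symmetry, the exact mean of the left side does not depend on $v$. Moreover
$$\operatorname{Var}(x^\top Q_vx)=\kappa_W\sum_k(Q_v)_{kk}^2+2\|Q_v^{\rm off}\|^2=\text{const}-(\kappa_W\kappa_\alpha^2-8)\chi(v).$$
Expand the logarithm about that mean. The remainder after the variance term is $t^6$ times a uniformly smooth function invariant under signed permutations. That function has a common value and zero gradient at all $\pm e_k$, so it differs from this value by $O(\chi(v))$.

Allowing $v_0\ne0$ costs $O(t^2v_0^2)$, by evenness in $v_0$. Thus, for all unit $v$,
$$\varphi_{\mathsf F}(v)-\varphi_{\mathsf F}(e_1)=\frac{r^2t^4}8\big(\kappa_W\kappa_\alpha^2-8+O(t^2)\big)\chi(v)+O(t^2v_0^2).$$
The same holds for $\varphi_{\mathsf G}$ with $\kappa_W$ and $\kappa_\alpha$ exchanged.

The squared intercept coordinates are $O(\mathcal C_0)$. The strengths are equal, so (18) also gives $\|\mathbf A-\mathbf B\|^2\le C\mathcal C_0$. Since $\sqrt\chi$ is Lipschitz, $|\chi(a_\ell)-\chi(b_\ell)|\le t\chi(b_\ell)+C\mathcal C_0/t$. Therefore
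$$\mathcal C(\mathbf A,\mathbf B)-\mathcal C(I,I)=(1+O(t^2))\,\mathcal C_0+\frac{r^2t^4}8\big(\Xi+O(t)\big)\sum_\ell\chi(b_\ell).$$

If $\Xi>0$ and $t$ is small, (19) forces $\mathcal C_0\to0$ and $\sum_\ell\chi(b_\ell)\to0$. Hence $\mathrm{dev}\to0$, which is (a).

If $\Xi<0$, compare in (19) with the rotation of two factors through $45^\circ$. It has $\mathcal C_0=0$ and $\sum_\ell\chi=1$. For small $t$, the fit therefore has $\sum_\ell\chi(b_\ell)\ge1/2$ with probability tending to one. This sum is at most $2K\,\mathrm{err}^2+o_P(1)$, which gives (b). □

### A.5 Scope

(i) *The estimator.* The results concern global maximizers of (2) with exact expectations. They do not cover stochastic training, the stop-gradient, the optional batch random effect, or covariates computed from the counts.

(ii) *The regime.* The aspect ratio may be any constant, but it may not diverge. The dimension $K$ is fixed and the factors are pervasive. In Section 4 and Theorem 5, $\rho$ and $t$ are fixed before $N\to\infty$.

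(iii) *Designs and constants.* Theorems 1 and 2 allow general designs and any graph without extreme hubs, whereas Theorems 3–5 need Assumption 5. The constants are not numerically optimized, and we have not checked the recovery conditions on real data.
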